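# Pricing Blockchain Storage without Counting the Miners

Claude

*Autonomous unpublished manuscript*

**Abstract**—Every miner stores every byte of a blockchain, so the efficient fee per byte is the sum of all miners' storage costs. The storage fee mechanism of Liu et al. takes this sum as an input, yet a permissionless protocol cannot even count its miners. We obtain the sum from the miners' own behavior. We assume fixed mining power, quasi-linear payoffs, and a smooth, strongly concave user value, and we allow false identities and cartels. In our *variance vote*, each unit of mining power proposes a throughput and the mean is adopted. Miners share, in proportion to power, the user value minus a penalty on the variance of the proposals. Under complete information, the pure equilibrium outcomes are exactly the social optima, for every number of miners and every distribution of power. With bounded votes and costs, an interior optimum, and a large enough penalty, every Bayesian equilibrium loses at most a constant times the miners' posterior variance of the total cost. A complete-information variant repays each miner exactly its storage cost out of fees in every pure equilibrium, provided nobody holds half of the power. For bounded costs and any common prior, a sequential mechanism brings the fee arbitrarily close to the total cost in mean square, in every equilibrium, once power is sufficiently dispersed. Finally, among ex post truthful mechanisms that see only the power behind each report, a rule that is affine in the total cost has the best worst-case loss when only that total is bounded.

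## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$ | Number of units of mining power |
| $S_m$, $\alpha_m$ | Miner $m$'s set of units and share of power |
| $C_m$ | Miner $m$'s storage cost per byte |
| $c=\sum_m C_m$ | Total storage cost per byte |
| $\theta_m=C_m/\alpha_m$ | Miner $m$'s break-even fee |
| $H=\sum_m\alpha_m^2$ | Concentration of mining power |
| $q$, $Q$ | Throughput, and the largest useful throughput |
| $V$, $p$, $D$ | User value, market fee, and demand |
| $W$, $W^*$ | Social welfare and its maximum |
| $x_j$, $b$ | Vote of unit $j$, and penalty coefficient |

## I. Introduction

One miner decides to add a byte to a blockchain, and all miners then store it. Liu et al. [1] showed that this externality leads to insufficient fees. If $M$ miners each pay $C_s$ per byte, a miner accepts any fee above $C_s$, although the byte costs the system $MC_s$. Their Fee and Waiting Tax (FWT) mechanism raises the lowest fee to $MC_s$, adds a congestion tax, and reaches the social optimum.

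This remedy requires the number $MC_s$, which a permissionless protocol does not have. Costs are not recorded on the chain, and one miner with a thousand keys looks like a thousand miners [2].

Asking the miners is not an obvious solution. A majority vote weighted by mining power follows the largest miners, while most of the storage cost may fall on many small ones. Quadratic voting measures how much each participant cares, but a participant can evade its charges by splitting into several identities. Two questions follow:

- (i) *Can a protocol that cannot identify or count its miners set the fee equal to their total storage cost?*
- (ii) *What must the miners know, and can they simply be asked to report their costs?*

Our starting point is an identity. When fees are shared in proportion to power, miner $m$ breaks even at the fee $\theta_m=C_m/\alpha_m$. Hence

$$c=\sum_m C_m=\sum_m\alpha_m\theta_m. \tag{1}$$

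A sum over miners, which the protocol cannot take, equals a mean over mining power, which it can. The difficulty is that a mean invites exaggeration. We penalize disagreement and deduct the penalty from the reward that all miners share. Each miner then bears its true share $\alpha_m$ of the penalty, under whatever names it votes.

We prove the following results for the model of Section III.

- *Exact optimum without identities:* Under complete information, the pure equilibrium outcomes of the variance vote are exactly the social optima (Theorem 1). This holds for any ownership of mining power and any partition into cartels, and all units of power are paid equally. The theorem covers any public decision with concave utilities.
- *A guarantee for every information structure:* With bounded votes and costs, an interior optimum, and a large enough penalty, the loss in every Bayesian equilibrium is bounded by the miners' uncertainty about the single number $c$ (Theorem 2). It is zero if they know $c$. It is $O(H)$ if shares are commonly known and costs are independent.
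- *Storage financed by fees alone:* Under complete information and with every share below one half, a variant repays each miner exactly its own storage cost in every pure equilibrium, and payments equal fees (Theorem 3).
- *Finding a total that nobody knows:* For bounded break-even fees and any common prior, a sequential mechanism sets the fee with mean squared error $O(h^{1/4})$ in every equilibrium, where $h$ is a known bound on $\mathbb E[H]$ (Theorem 4). It never runs a deficit.
- *The exact limit of truthful reporting:* Suppose a mechanism sees only the power behind each report, truth-telling is an ex post equilibrium, and only the total cost is bounded. Then the best worst-case loss is that of the best affine rule, however small the miners are (Theorem 5). This loss is positive unless demand is affine.

Section II discusses earlier work and Section III gives the model. Sections IV and V analyze the mechanisms, and Section VI gives the lower bound. Section VII works through an example and Section VIII concludes. All proofs are in the appendices.

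## II. Literature Review

We review fee design, then mechanisms for public decisions, and then the sources of our techniques.

### A. Fee Design for Blockchain Resources

Buterin [3] treated the costs imposed on all nodes as an externality to be priced. Liu et al. [1] derived the optimal storage fee for a known population of miners. Roughgarden [4] studied incentives within a block of given maximum size. Diamandis et al. [5] and Crapis et al. [6] designed price updates for an objective supplied by the designer. In these works the network's cost, or a capacity target that stands for it, is an input. We show how to obtain that input.

### B. Public Decisions with and without Identities

The closest ancestor of the variance vote is the mechanism of Groves and Ledyard [7]. It charges each agent for the squared distance between its message and the mean of the other messages. Quadratic voting [8], quadratic funding [9], and quadratic transfers [10] also use quadratic charges. All of them assume one identity per agent. Our change is to weight messages by mining power and make the charge collective.

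Without identities, most results are negative. Mohan et al. [11] and Bennett et al. [12] showed that voting rules based on token balances alone cannot resist both splitting and plutocracy. Theorem 1 is consistent with those results. Voting weight remains proportional to power, but the equilibrium decision does not depend on how power is distributed. Mazorra [13] studied the welfare lost to false identities in cost sharing for excludable goods. Pan et al. [14] showed, for a private good, that Bayesian Sybil-proofness permits more than its ex post counterpart.

Under complete information, implementing efficient public goods with personalized prices is classical [15], [17], also against coalitions [16]. Theorem 3 belongs to this line and uses its idea of checking agents' announcements against each other. It adds that the designer need not know who sent which message.

### C. Sources of the Techniques

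Proportional rewards were characterized axiomatically in [18]. Paying a supplier the users' surplus is due to Loeb and Magat [19]. The link between Bayesian equilibria and concave team problems comes from Radner [20] and Ui [21]. The sequential mechanism draws on market scoring rules [22], on information aggregation for additive securities [23], and on scoring forecasts against a later participant [24]. Monroe and Waggoner [10] combined forecasts with a vote among identified agents. The mixed-derivative argument behind Theorem 5 follows the differential approach of [25] and [26], although we assume no smoothness of the mechanism.

## III. System Model

We describe the miners, the users, and what each party knows.

### A. Miners

Mining power consists of $n$ equal units, such as coins of stake or the blocks of the previous epoch. Miner $m$ owns a set $S_m$ of units and has share $\alpha_m=|S_m|/n$. Only those who own a unit count as miners. The protocol sees the units but not their owners. Ownership and participation are fixed, as in [1].

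If the ledger grows by $q$ bytes, miner $m$ bears the cost $C_mq$, where $C_m\ge0$. Its payoff is its net payment minus this cost. We assume that the protocol can enforce the chosen throughput and collect fines.

A miner may send a different message from each of its units, so its strategies include every use of false identities. A cartel that maximizes its members' joint payoff is one miner whose units and costs are the members' totals. Our results apply to cartels in this sense.

For a vector $x$ indexed by units, write

$$\bar x=\frac1n\sum_jx_j,\qquad \operatorname{Var}(x)=\frac1n\sum_j|x_j-\bar x|^2.$$

Let $\theta$ be the vector that assigns to each unit its owner's break-even fee. Then (1) reads $c=\bar\theta$.

### B. Users and Social Welfare

Let $V(q)$ be the users' total value from throughput $q\ge0$, net of waiting costs. We assume that $V$ is continuously differentiable and constant beyond some $Q>0$, with any further space filled by padding. We also assume that, for constants $0<\sigma\le L$,

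$$\sigma(q-q')\le V'(q')-V'(q)\le L(q-q')\qquad(0\le q'\le q\le Q). \tag{2}$$

For example, take the queue of [1] with unit-size transactions, block rate $\mu$, impatience $\gamma$, and a common utility $R>\gamma/\mu$. Then

$$V(q)=Rq-\frac{\gamma q}{\mu-q}\qquad\text{for } q\le Q=\mu-\sqrt{\gamma\mu/R}. \tag{3}$$

We take the congestion problem as solved, for instance by the waiting tax of [1]. At a fee $\rho$ per byte, users generate the throughput $D(\rho)$ that maximizes $V(q)-\rho q$ on $[0,Q]$. Equivalently, throughput $q$ sells at the fee $p(q)=V'(q)$. By (2), $D$ is nonincreasing and $1/\sigma$-Lipschitz. Miners do not act as users or make side deals with them.

Social welfare is $W(q)=V(q)-cq$, with maximum $W^*=W(D(c))$. Money that the protocol withholds counts as a transfer. At a positive optimum the fee equals $c$, which is the sufficient fee condition of [1].

### C. Information

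Under *complete information*, the miners know $V$, the ownership, and all costs. The protocol knows neither the ownership nor the costs.

More generally, an *information structure* is a common prior over ownership and bounded costs, together with a $\sigma$-field $\mathcal I_m$ for each of finitely many potential miners. Miner $m$ knows at least $S_m$ and $C_m$. An absent miner has no units and no cost. Signals may include private coins and correlation devices, so Bayesian equilibria include mixed and correlated equilibria. The protocol does not know the prior.

## IV. Variance Vote: Throughput Equilibrium of Miners

We define the voting game in Section IV-A and analyze it in Sections IV-B and IV-C. In this section the protocol knows $V$.

### A. Model of Miners' Voting

We state the game for a general decision in $\mathbb R^d$, such as the limits on several resources. Let $V:\mathbb R^d\to\mathbb R$ be the value to non-voters, and let $u_m:\mathbb R^d\to\mathbb R$ be miner $m$'s utility. Fix $b>0$ and a constant $T_0$.

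**Game 1 (Variance Vote).**

- *Players:* the miners.
- *Strategies:* miner $m$ chooses a vote $x_j\in\mathbb R^d$ for each $j\in S_m$. The decision is $\bar x$.
- *Payoffs:* each unit receives $1/n$ of one common pool, so that

$$v_m(x)=u_m(\bar x)+\alpha_m\Big[T_0+V(\bar x)-\frac b2\operatorname{Var}(x)\Big]. \tag{4}$$

In the *storage instance*, $d=1$, the throughput is $q=\bar x^+=\max\{\bar x,0\}$, and $u_m(z)=-C_mz^+$. We extend $V$ to negative arguments linearly with slope $V'(0)$.

### B. Nash Equilibrium Analysis

**Theorem 1 (Exact Optimum without Identities).** *Let $V$ and all $u_m$ be concave, and assume complete information. For every $b>0$ and every ownership of the units, the decisions reached in pure Nash equilibria of Game 1 are exactly the maximizers of $V+\sum_mu_m$.*

The theorem needs no differentiability. It therefore also covers the two user types of [1], for which $V$ can have a kink.

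**Corollary 1.** *The storage instance has a pure equilibrium, and every pure equilibrium maximizes $W$. If its throughput $q$ is positive, then $p(q)=c$ and*

$$x_j=q+\frac{c-\theta_m}{b}\qquad(j\in S_m). \tag{5}$$

The reason is as follows. Miner $m$ moves its votes away from the mean until $b(x_j-q)=p(q)-\theta_m$. The left side averages to zero over the units. By (1), the right side averages to $p(q)-c$. A small miner has few votes, but it also bears little of the penalty, so it moves them further. The two effects cancel exactly. The equilibrium penalty is $\operatorname{Var}(\theta)/(2b)$, which vanishes as $b$ grows.

With $V=0$, Game 1 is a general voting rule for token holders, provided the penalty is a real loss to them. Its pure equilibria weigh all holders' utilities equally, even if one holder owns 99% of the tokens.

### C. Bayesian Equilibrium Analysis

We now restrict the votes in the storage instance to $[0,Q]$ and call this the *bounded vote*. The choice $T_0=bQ^2/8-V(0)$ then keeps all payments nonnegative.

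**Lemma 1 (Miners Act as a Team).** *Under any information structure, the Bayesian equilibria of the bounded vote are exactly the strategy profiles that maximize*

$$\mathbb E\Big[W(\bar x)-\frac b2\operatorname{Var}\Big(x+\frac\theta b\Big)\Big]. \tag{6}$$

*Such a profile exists.*

Selfish miners thus behave like a team that maximizes true social welfare less a cost of miscoordination.

**Theorem 2 (Welfare in Every Bayesian Equilibrium).** *Suppose that almost surely $\theta_m\le\Theta$ for all miners and $D(c)\in[\eta,Q-\eta]$, where $\eta>0$. Let $b\ge\max\{L,\Theta/\eta\}$. Under any information structure, every Bayesian equilibrium of the bounded vote satisfies*

$$\mathbb E[W^*-W(q)]\le\frac b{2\sigma^2}\,\mathbb E\Big[\sum_m\alpha_m\operatorname{Var}(c\mid\mathcal I_m)\Big]. \tag{7}$$

*For any $\sigma$-field $\mathcal G$ contained in every $\mathcal I_m$, it also satisfies*

$$\mathbb E[W^*-W(q)]\le\frac L{2\sigma^2}\,\mathbb E\big[\operatorname{Var}(c\mid\mathcal G)\big]. \tag{8}$$

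**Corollary 2.** *Under the assumptions of Theorem 2:*

- *If every miner knows $c$, then every equilibrium is exactly optimal.*
- *If $\mathcal G$ determines the shares and the costs are independent given $\mathcal G$, then every equilibrium loses at most $L\Theta^2\,\mathbb E[H]/(8\sigma^2)$.*

Exact efficiency therefore requires no knowledge of other miners' individual costs, or of their number. With $M$ equal miners and independent private costs, the loss is $O(1/M)$.

## V. Self-Financing Mechanisms

The pool in (4) depends on $V$ and need not equal the fee revenue. This section gives two mechanisms that do not use $V$ and are financed by fees.

### A. Exact Reimbursement under Complete Information

Let $n$ be odd. In the *reimbursed vote*, unit $j$ submits a vote $x_j\in\mathbb R$ and, at the same time, forecasts $y_j^0,\dots,y_j^n\in\mathbb R$. The protocol sells $q=\bar x^+$ bytes and observes the fee $p=p(q)$. The forecasts are aimed at the targets

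$$r^0=p,\qquad r^i=q\big(p-b(x_i-\bar x)\big)-p\bar x+\frac b2\operatorname{Var}(x)\quad(1\le i\le n).$$

Let $\hat r^i$ be the median of $y_1^i,\dots,y_n^i$. Unit $j$ receives

$$\frac1n\Big[\hat r^0\bar x-\frac b2\operatorname{Var}(x)+\hat r^j-3f_j\Big], \tag{9}$$

where its forecast error is

$$f_j=(1+|\bar x|)\,|y_j^0-r^0|+\frac1n\sum_{i=1}^n|y_j^i-r^i|.$$

**Theorem 3 (Every Miner Is Repaid from Fees).** *Assume complete information and $\alpha_m<1/2$ for all $m$. For every $b>0$, the reimbursed vote has a pure Nash equilibrium. In every pure equilibrium:*

- *the throughput $q$ maximizes $W$;*
- *each miner $m$ receives exactly $C_mq$;*
- *total payments equal the fee revenue $p(q)q$.*

The sufficient fee condition of [1] covers the miners' costs in total, and small miners may still lose money. Theorem 3 covers each miner separately.

A large miner gains nothing by voting like many small ones. Its reimbursement is fixed by the median forecast, which a minority cannot move. Some bound on the shares is necessary: a sole owner could copy the messages of a population with a higher total cost and keep the difference.

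### B. Forecast Chain under Arbitrary Information

The bounds of Theorem 2 are weak when costs are correlated and nobody knows their total. We now treat that case for dispersed mining power. Assume that break-even fees have a known bound, normalized so that $\theta_m\le1$.

Fix an integer $k\ge1$ and let $\varepsilon=Q/k^2$. The *forecast chain* uses $k+1$ successive blocks. Each block's producer is the owner of a fresh, independent, uniformly drawn unit.

1. For $r=1,\dots,k$, the producer of block $r$ sees the earlier forecasts and publishes $y_r\in\{0,\frac1r,\dots,1\}$.
2. The fee is fixed at $\rho=y_k$.
3. The producer of block $k+1$ chooses $z\in[0,1]$, and $\varepsilon(1-z)$ bytes of padding are added to the ledger.
4. All miners share $\rho D(\rho)-\varepsilon z^2/2$ in proportion to power. The producer of each block $r\le k$ pays the fine $\varepsilon(y_r-z)^2$.

The last producer knows its payoff as a function of $z$, and this function is strictly concave. By an *equilibrium* we mean a Bayesian equilibrium in which it chooses its unique best $z$ after every history. Given that choice, the remaining game is finite whenever the information structure is finite, so an equilibrium then exists.

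**Theorem 4 (Finding the Total under Any Prior).** *Suppose $\theta_m\le1$ for all miners and $\mathbb E[H]\le h$. Under any information structure, every equilibrium of the forecast chain satisfies*

$$\mathbb E[(\rho-c)^2]\le\frac1{4k}+5k^3h. \tag{10}$$

*The expected welfare loss, including padding, is at most $\mathbb E[(\rho-c)^2]/\sigma+Q/k^2$. Total payments never exceed the fee revenue, and fall short of it by at most $2Q/k$.*

For $h\le1$ and $k=\lfloor h^{-1/4}\rfloor$, the mean squared error, the loss, and the shortfall are all $O(h^{1/4})$.

The last producer moves after the fee is fixed. Unless it made a forecast, it only trades shared money against stored bytes, so it chooses $z=\theta_m$. By (1), this is an unbiased estimate of $c$. A forecaster bears its own fine in full, but only the fraction $\alpha_m$ of any change in shared revenue. It therefore tries mainly to predict $z$, and its own cost helps it improve on the previous forecast.

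## VI. Limits of Truthful Reporting

The mechanisms above rely on miners' beliefs about each other. We now determine what is possible when miners simply report their break-even fees.

### A. Model of Polls

In this section mining power is arbitrarily divisible. A *profile* is a finitely supported probability measure $\nu$ that records the power behind each report. Its mean $c(\nu)$ is the total cost. Let $\mathcal P$ be the set of profiles with nonnegative reports at most $\Theta\le\infty$ and with mean at most $c_{\max}\in(0,\infty)$.

A *poll* specifies a throughput $q(\nu)\in[0,Q]$ and a payment $t(\theta,\nu)$ per unit of power that reports $\theta$. Both are Borel functions of the reports and their weights. A poll treats one miner exactly like several miners who make the same report, so rules that pay a premium to large registered identities are outside this class.

**Definition 1.** *For $a>0$, a poll is $a$-truthful if*

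$$t(\theta,\nu)-\theta q(\nu)\ge t(\theta',\nu')-\theta q(\nu')$$

*whenever $0<\alpha\le\min\{a,\nu(\{\theta\})\}$ and both $\nu$ and $\nu'=\nu+\alpha(\delta_{\theta'}-\delta_\theta)$ lie in $\mathcal P$.*

This requires ex post truthfulness only of miners with share at most $a$. Randomized polls need no separate treatment, since taking expectations preserves truthfulness and does not lower welfare.

### B. The Optimal Poll

Let $\Lambda(q,c)$ be the welfare lost by choosing $q$ when the total cost is $c$. Define

$$\Lambda_{\rm aff}=\min_\ell\ \max_{0\le c\le c_{\max}}\Lambda(\ell(c),c),$$

where $\ell$ ranges over the nonincreasing affine maps from $[0,c_{\max}]$ to $[0,Q]$. This number is zero only if $D$ is affine on $[0,c_{\max}]$, which fails for the queue (3).

**Theorem 5 (Limit of Truthful Polls).** *Fix any $a>0$.*

*(a) If $\Theta=\infty$, then the minimum of $\sup_{\nu\in\mathcal P}\Lambda(q(\nu),c(\nu))$ over all $a$-truthful polls equals $\Lambda_{\rm aff}$.*

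*(b) If $\Theta=c_{\max}=1$, then every $a$-truthful poll satisfies*

$$\sup_{\nu\in\mathcal P}|q(\nu)-D(c(\nu))|\ge\tfrac14\big|D(\tfrac14)-2D(\tfrac12)+D(\tfrac34)\big|.$$

Truthfulness forces equal pay for all units at almost every profile. Equal pay then forces miners with different costs to affect the throughput additively, so a poll cannot follow a curved demand function.

Neither bound improves as miners become smaller. Part (b) uses the same cost range as Theorem 4, where the error does tend to zero.

## VII. Performance Evaluations

We illustrate the results with (3), taking $R=\mu=1$ and $\gamma=0.04$. There are 100 miners, each with $C_m=0.0075$, so $c=0.75$. Of $n=485$ units, three miners own 97 each and the other 97 miners own two each. The break-even fees are $0.0375$ for the large miners and about $1.82$ for the small ones.

| Rule | Fee | Throughput | Welfare |
|---|---|---|---|
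| Fee equal to one miner's cost | 0.0075 | 0.799 | 0.041 |
| Power-weighted median of $\theta$ | 0.0375 | 0.796 | 0.043 |
| FWT fee, given $M$ and $C_s$ | 0.75 | 0.600 | 0.090 |
| Variance vote, given neither | 0.75 | 0.600 | 0.090 |

With $b=100$, the large miners vote $0.607$ and the small miners vote $0.589$. The penalty is $0.004$, against a fee revenue of $0.45$.

If this revenue were shared in proportion to power, a small miner would receive $0.0019$ and bear a cost of $0.0045$. The reimbursed vote pays it $0.0045$.

**Observation 1.** *In this example the median rule loses more than half of the optimal welfare. The variance vote matches the FWT fee without being told the number of miners or their costs.*

## VIII. Conclusion

A protocol does not need to identify its miners in order to charge users their total storage cost. The variance vote does so exactly under complete information, at any concentration of power. The forecast chain does so approximately under any common prior, when costs are bounded and power is dispersed. Truthful polls cannot reach the optimum when only the total cost is bounded, unless demand is affine.

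The results have limits. Participation is fixed, and side deals between miners and users are excluded. Theorems 1 and 3 allow unbounded fines outside equilibrium, and Theorem 3 relies on complete information. We do not know whether the rate in Theorem 4 is optimal. The main open case is concentrated power combined with substantial uncertainty about the total cost.

## Appendix A: Proofs of Theorem 1 and Corollary 1

*Every equilibrium is optimal.* Let $x$ be a pure equilibrium and let $e\in\mathbb R^d$. Suppose miner $m$ adds $te$ to each of its votes, where $t>0$. The mean moves by $\alpha_mte$. The derivative of $\operatorname{Var}(x)$ at $t=0$ is $\frac2n\sum_{j\in S_m}\langle x_j-\bar x,e\rangle$.

Finite concave functions have one-sided directional derivatives, and the right derivative of $v_m$ is at most zero. Dividing it by $\alpha_m$ gives

$$u_m'(\bar x;e)+\alpha_mV'(\bar x;e)-\frac bn\sum_{j\in S_m}\langle x_j-\bar x,e\rangle\le0.$$

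Sum over $m$. The last terms cancel and the shares add to one, so $(V+\sum_mu_m)'(\bar x;e)\le0$ for every $e$. By concavity, $\bar x$ is a maximizer.

*Every optimum is an equilibrium decision.* Let $q^*$ be a maximizer. By the sum rule, there are supergradients $g_0$ of $V$ and $g_m$ of $u_m$ at $q^*$ with $g_0+\sum_mg_m=0$. Set

$$x_j=q^*+\frac{g_0+g_m/\alpha_m}{b}\qquad(j\in S_m).$$

Then $\bar x=q^*$. The payoff $v_m$ is jointly concave in miner $m$'s votes. It has a supergradient whose component at each $j\in S_m$ is

$$\frac1n\big[g_m+\alpha_mg_0-\alpha_mb(x_j-q^*)\big]=0.$$

So every miner plays a best response. This proves Theorem 1.

In the storage instance, $V(z)-cz^+$ is strictly increasing for $z<0$ and equals $W(z)$ for $z\ge0$. Its maximizers are therefore those of $W$. If $q>0$, then $V'(q)=c$, and the first-order condition for $x_j$ gives (5). ∎

## Appendix B: Proofs of Lemma 1, Theorem 2, and Corollary 2

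*Lemma 1.* Define the concave function

$$\Phi(x)=V(\bar x)-\frac b2\operatorname{Var}(x)-\frac1n\sum_m\sum_{j\in S_m}\theta_mx_j.$$

Expanding the variance and using $\bar\theta=c$ gives

$$\Phi(x)=W(\bar x)-\frac b2\operatorname{Var}\Big(x+\frac\theta b\Big)+\frac{\operatorname{Var}(\theta)}{2b}.$$

Maximizing (6) is thus the same as maximizing $\mathbb E[\Phi]$. By (4), the difference $v_m-\alpha_m\Phi$ does not depend on miner $m$'s votes.

Let $x$ be an equilibrium and $x'$ any strategy profile. For $t\in[0,1]$, miner $m$ can vote $x_j+t(x_j'-x_j)/(n\alpha_m)$ on its units. This is feasible because it knows $\alpha_m$ and $n\alpha_m\ge1$. The gradient of $\Phi$ is bounded, so we may differentiate the expected payoff at $t=0$ to get

$$\mathbb E\Big[\sum_{j\in S_m}\partial_j\Phi(x)\,(x_j'-x_j)\Big]\le0.$$

Summing over $m$ and using concavity gives $\mathbb E[\Phi(x')]\le\mathbb E[\Phi(x)]$.

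Conversely, let $x$ maximize $\mathbb E[\Phi]$. No deviation by miner $m$ raises $\mathbb E[\Phi\mid\mathcal I_m]$ on an event of positive probability, since deviating only on that event would raise $\mathbb E[\Phi]$. Multiplying by $\alpha_m$, which is $\mathcal I_m$-measurable, shows that no deviation is profitable.

The strategy profiles form a closed, bounded, convex subset of $L^2$, on which $\mathbb E[\Phi]$ is concave and continuous. Hence a maximizer exists.

*Theorem 2.* Let $\zeta=D(c)+c/b$. Since $D$ is nonincreasing and $1/\sigma$-Lipschitz, and $b\ge\sigma$, the map from $c$ to $\zeta$ is $1/\sigma$-Lipschitz. Every conditional variance of $\zeta$ is therefore at most $\sigma^{-2}$ times that of $c$.

For $j\in S_m$, put $z_j=\mathbb E[\zeta\mid\mathcal I_m]$ and

$$x_j'=z_j-\frac{\theta_m}b=\mathbb E[D(c)\mid\mathcal I_m]+\frac{\mathbb E[c\mid\mathcal I_m]-\theta_m}{b}.$$

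The first term on the right lies in $[\eta,Q-\eta]$. The second has absolute value at most $\Theta/b\le\eta$. So $x'$ is a feasible strategy profile.

We have $\overline{x'}-D(c)=\bar z-\zeta$ and $W'(D(c))=0$. By (2), $W(\overline{x'})\ge W^*-\frac L2(\bar z-\zeta)^2$. An equilibrium maximizes (6), and its own variance term is nonnegative. Hence

$$\mathbb E[W^*-W(q)]\le\mathbb E\Big[\frac L2(\bar z-\zeta)^2+\frac b2\operatorname{Var}(z)\Big]. \tag{11}$$

Now $L\le b$, and $(\bar z-\zeta)^2+\operatorname{Var}(z)=\frac1n\sum_j(z_j-\zeta)^2$. The expectation of the last sum is $\mathbb E[\sum_m\alpha_m\operatorname{Var}(\zeta\mid\mathcal I_m)]$, which gives (7).

For (8), repeat the argument with $z_j=\mathbb E[\zeta\mid\mathcal G]$ for all $j$. Then $\operatorname{Var}(z)=0$ in (11).

*Corollary 2.* The first claim follows from (7). For the second, $\operatorname{Var}(c\mid\mathcal G)=\sum_m\alpha_m^2\operatorname{Var}(\theta_m\mid\mathcal G)\le\Theta^2H/4$, and (8) applies. ∎

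## Appendix C: Proof of Theorem 3

*Step 1: Equilibrium forecasts are exact.* Fix a pure equilibrium. Let $e^i=|\hat r^i-r^i|$, and put

$$E=|\bar x|\,e^0+\frac1n\sum_{i=1}^ne^i,\qquad F=\frac3n\sum_jf_j.$$

Here $F$ is the total fine. For each $i$, more than half of the units miss $r^i$ by at least $e^i$. Hence $F\ge\frac32E$.

Let miner $m$ keep its votes and replace all its forecasts by the targets. The targets do not change, and its fines drop to zero. Each median moves to a point between its old value and the target. The miner's other receipts therefore fall by at most

$$\alpha_m|\bar x|\,e^0+\frac1n\sum_{i\in S_m}e^i.$$

The deviation is not profitable, so this amount is at least the miner's fines. Summing over $m$ gives $F\le E\le\frac23F$. Thus $F=0$ and all forecasts are exact.

*Step 2: Reduction to Game 1.* Consider any profile with exact forecasts and fee $p$. No miner can move a median, because the other miners own more than half of the units and agree. A miner that changes its votes can avoid all fines by updating its own forecasts.

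By (9), its best payoff from votes that produce the vector $x'$ is, up to a constant,

$$-C_m\,(\overline{x'})^++\alpha_m\Big[p\,\overline{x'}-\frac b2\operatorname{Var}(x')\Big],$$

with $p$ held fixed. So the profile is an equilibrium if and only if its votes are an equilibrium of Game 1 with the linear value $z\mapsto pz$.

*Step 3: Properties.* By Theorem 1, in any equilibrium $\bar x$ maximizes $pz-cz^+$. Hence $p\le c$, with equality if $q>0$. Since $p=V'(q)$, the throughput $q$ maximizes $W$.

With exact forecasts, (9) equals $\frac1nq\,(p-b(x_j-\bar x))$. This is zero if $q=0$. If $q>0$, the first-order condition for $j\in S_m$ gives $p-b(x_j-\bar x)=\theta_m$. In both cases miner $m$ receives $\alpha_m\theta_mq=C_mq$, and the payments sum to $cq=pq$.

*Step 4: Existence.* Let $q^*=D(c)$ and $p=V'(q^*)$. Then $0\le p\le c$, with $p=c$ if $q^*>0$, so $q^*$ maximizes $pz-cz^+$. Theorem 1 gives equilibrium votes with mean $q^*$ for the linear value. Add exact forecasts and apply Step 2. ∎

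## Appendix D: Proof of Theorem 4

Fix an equilibrium. Let $m_r$ be the producer of block $r$, and let $\vartheta=\theta_{m_{k+1}}$. The *state* consists of the ownership, the costs, the signals, and the miners' private coins. Given the state, the producers are independent with distribution $\alpha$.

Miner $m$'s payoff is

$$\alpha_m\Big[(\rho-\theta_m)D(\rho)-\varepsilon\Big(\frac{z^2}2+\theta_m(1-z)\Big)\Big]-\varepsilon\sum_{r\le k:\ m_r=m}(y_r-z)^2. \tag{12}$$

For fixed $\theta_m$, the bracket varies over an interval of length at most $Q+\varepsilon\le2Q$. If the last producer made no forecast, it chooses $z=\vartheta$ after every history.

Fix $r\le k$ and set $y_0=0$. Consider this deviation for miner $m$. If it produces block $r$, it draws a fresh Bernoulli variable $B$ with mean $\theta_m$ and publishes

$$y_r'=\frac{(r-1)y_{r-1}+B}{r},$$

which lies on the allowed grid. It then continues in any fixed way. If it does not produce block $r$, it follows its equilibrium strategy.

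Run the original and the deviating play with the same state and producers. They differ only when $m_r=m$. Summing the equilibrium inequalities over $m$ shows that the expected gain of $m_r$ from deviating is at most zero. We bound the three parts of this gain.

- The first term of (12) changes by at most $2Q\alpha_{m_r}$, whose expectation is at most $2Qh$.
- Each other fine paid by $m_r$ changes by at most $\varepsilon$. The expected number of such fines is at most $kh$.
- The saving on the fine for block $r$ equals $\varepsilon[(y_r-\vartheta)^2-(y_r'-\vartheta)^2]$ unless the last producer made a forecast. That event has probability at most $kh$, and on it the two quantities differ by at most $2\varepsilon$.

Dividing by $\varepsilon=Q/k^2$ gives

$$\mathbb E\big[(y_r-\vartheta)^2-(y_r'-\vartheta)^2\big]\le(2k^2+3k)h\le5k^2h. \tag{13}$$

Given the state, $\vartheta$ is independent of $y_r$ and $y_r'$, and has mean $c$ by (1). So we may replace $\vartheta$ by $c$ in (13).

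Given the state and the play before block $r$ is drawn, $B$ has mean $c$ and variance at most $1/4$. Write $e_r=\mathbb E[(y_r-c)^2]$. Then $\mathbb E[(y_r'-c)^2]\le(1-\frac1r)^2e_{r-1}+\frac1{4r^2}$, and (13) yields

$$r^2e_r\le(r-1)^2e_{r-1}+\tfrac14+5k^2r^2h.$$

Summing over $r=1,\dots,k$ and dividing by $k^2$ proves (10).

Since $D(\rho)$ maximizes $V(q)-\rho q$,

$$W^*-W(D(\rho))\le(\rho-c)\big(D(c)-D(\rho)\big)\le\frac{(\rho-c)^2}\sigma.$$

The padding costs at most $c\varepsilon\le Q/k^2$. The amount withheld from the fee revenue lies between $0$ and $(k+\frac12)\varepsilon\le2Q/k$. ∎

## Appendix E: Proof of Theorem 5

Take weights $w\in(0,a)^K$ with $\sum_iw_i<1$. Let group $i$ have weight $w_i$ and report $\theta_i$, and let the remaining power report $0$. We regard $q$ and the groups' payments $t_i$ as functions of $\theta$ on the bounded open set

$$O_w=\Big\{\theta\in(0,\Theta)^K:\ \sum_iw_i\theta_i<c_{\max}\Big\}.$$

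**Lemma 2 (Separability).** *In an $a$-truthful poll, $q$ is nonincreasing in each $\theta_i$. For almost every $w$ and all $i\ne j$,*

$$(\theta_j-\theta_i)\,\partial_i\partial_jq=0$$

*on $O_w$ in the sense of distributions.*

*Proof.* We first show that pay is equal almost everywhere. Fix $\theta$ with $\theta_i<\theta_j$. Give groups $i$ and $j$ the weights $w_i+s$ and $w_j-s$, where $s$ ranges over the open interval on which the constraints above hold.

For $s'<s$, a miner of size $s-s'<a$ can move between the two profiles, in either direction, by changing its report. Truthfulness gives

$$\theta_i\big(q(s)-q(s')\big)\le t_i(s)-t_j(s')\le\theta_j\big(q(s)-q(s')\big). \tag{14}$$

So $q(s)$ is nondecreasing and has at most countably many discontinuities. Let $s_0$ be a continuity point, and let $s'<s_0<s$. Then

$$t_i(s_0)-t_j(s_0)=[t_i(s_0)-t_j(s')]+[t_i(s)-t_j(s_0)]-[t_i(s)-t_j(s')].$$

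By (14), each bracket tends to zero as $s$ and $s'$ approach $s_0$. Hence $t_i=t_j$ at all but countably many points of each such line. By Fubini's theorem, for almost every $w$ we have $t_i=t_j$ almost everywhere on $O_w$, for all $i$ and $j$.

Next, a whole group is a miner of size less than $a$. Its payoff $t_i-\theta_iq$ is therefore convex in $\theta_i$, with subgradient $-q$. This gives the monotonicity of $q$. It also gives

$$t_i-\theta_iq=g_i(\theta_{-i})-P_i(\theta),\qquad P_i(\theta)=\int_0^{\theta_i}q(s,\theta_{-i})\,ds,$$

for some function $g_i$. Wherever $t_i=t_j$, it follows that

$$G:=(\theta_j-\theta_i)q+P_i-P_j=g_i(\theta_{-i})-g_j(\theta_{-j}).$$

The function $G$ is bounded and measurable, and its mixed second differences in $\theta_i$ and $\theta_j$ vanish almost everywhere. So $\partial_i\partial_jG=0$ as a distribution. Since $\partial_iP_i=\partial_jP_j=q$, the product rule gives $\partial_i\partial_jG=(\theta_j-\theta_i)\,\partial_i\partial_jq$. ∎

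We also use a standard fact, proved by mollification. Suppose the variables of a bounded measurable function on a box are divided into blocks, and all mixed derivatives across blocks vanish. Then the function equals, almost everywhere, a sum of functions of the individual blocks.

*Lower bound in (a).* Let $\Lambda_0$ be the poll's worst-case loss. Fix an integer $N\ge1$ and put

$$K=N^3,\qquad \tau=\frac{c_{\max}}{N+1},\qquad \delta=\frac\tau{4K}.$$

Choose $w$ for which Lemma 2 holds and $w_{i+1}/w_i<\delta/\tau$ for all $i$. This is possible because the inequalities define a nonempty open set. Use the group costs $C_i=w_i\theta_i$ as coordinates. As each $C_i$ ranges over $(\delta,\tau)$, the reports $\theta_i$ range over pairwise disjoint intervals.

For a set $S$ of at most $N$ groups, consider the box on which $C_i\in(\delta,\tau)$ for $i\in S$ and $C_i\in(\delta,2\delta)$ otherwise. The total cost on this box is below $N\tau+2K\delta<c_{\max}$. By Lemma 2, $q$ is almost everywhere a sum of one-variable functions there.

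Let $A(S)$ be the mean of $q$ when the $C_i$ are independent, uniform on $(\tau-\delta,\tau)$ for $i\in S$, and uniform on $(\delta,2\delta)$ otherwise. Additivity and monotonicity give

$$A(S)=A(\emptyset)+\sum_{i\in S}d_i,\qquad d_i=A(\{i\})-A(\emptyset)\in[-Q,0].$$

Among the $N^3$ numbers $d_i$, some $N$ lie in an interval of length $Q/N^2$. Let $S^l$ consist of the first $l$ of these groups, for $0\le l\le N$. Let $\ell$ be the affine map with $\ell(0)=A(S^0)$ and $\ell(c_{\max})=A(S^N)$. It is nonincreasing and takes values in $[0,Q]$. With $c_l=lc_{\max}/N$,

$$|A(S^l)-\ell(c_l)|\le Q/N.$$

Every profile averaged in $A(S^l)$ has total cost within $2\tau$ of $c_l$. The loss $\Lambda$ is convex in $q$ and uniformly continuous on $[0,Q]\times[0,c_{\max}]$. Jensen's inequality therefore gives $\Lambda(A(S^l),c_l)\le\Lambda_0+o(1)$ as $N\to\infty$, uniformly in $l$.

The points $c_l$ have spacing $c_{\max}/N$, and $\ell$ changes by at most $Q/N$ between neighbors. Hence $\max_c\Lambda(\ell(c),c)\le\Lambda_0+o(1)$, and so $\Lambda_{\rm aff}\le\Lambda_0$.

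*Upper bound in (a).* Let $\ell(c)=q_0-\beta c$, with $\beta\ge0$, attain $\Lambda_{\rm aff}$. Such a map exists by compactness. Set

$$q(\nu)=\ell(c(\nu)),\qquad t(\theta,\nu)=T_0-\frac\beta2\int s^2\,d\nu(s).$$

A miner of size $\alpha$ and break-even fee $\theta$ that reports $\theta'$ obtains, per unit of power, a constant plus $\alpha\beta(\theta\theta'-\theta'^2/2)$. This is maximized at $\theta'=\theta$. So the poll is $a$-truthful for every $a$, and its worst-case loss is $\Lambda_{\rm aff}$.

*Part (b).* Take an even $K>1/a$ and weights slightly below $1/K$ for which Lemma 2 holds. Let half of the groups report in $(0,\frac12)$ and the other half in $(\frac12,1)$. On this box, $q$ is almost everywhere a function of the first half's reports plus a function of the second half's.

Let $A(s,s')$ be the mean of $q$ when the first half's reports are independent and uniform on a short subinterval next to $s$, and the second half's likewise next to $s'$. Then

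$$A(0,\tfrac12)-A(\tfrac12,\tfrac12)-A(0,1)+A(\tfrac12,1)=0.$$

Let the subintervals shrink and the weights approach $1/K$. The total costs in the four terms tend to $\frac14,\frac12,\frac12,\frac34$. Since $D$ is continuous,

$$\big|D(\tfrac14)-2D(\tfrac12)+D(\tfrac34)\big|\le4\sup_{\nu\in\mathcal P}|q(\nu)-D(c(\nu))|.\qquad∎$$
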